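# Calibrated Fast-CSMA for Deadline-Constrained Scheduling with Non-Zero Sensing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fast-CSMA (FCSMA) algorithm of Li and Eryilmaz supports all strictly satisfiable real-time traffic in a fully connected network with one-slot deadlines and i.i.d. fading. Its optimality rests on instantaneous carrier sensing. If sensing takes any positive time, FCSMA can be unstable with two links and arbitrarily weak delivery requirements.

In this paper, we determine how much of the satisfiable region can be guaranteed once collisions and contention time are counted. We keep the topology and the deadline, and allow finite-state Markov arrivals and fading whose stationary law is independent across links. We consider any rank-based contention mechanism that reveals the best rank to all links, and let $\gamma$ be its efficiency for a Poisson population. We propose a calibrated FCSMA policy that supports every fraction of the region below $\gamma$, and show that no policy using the mechanism can guarantee more than $\gamma$. The policy needs no statistics, no knowledge of the number of links, and no exchange of queue lengths. With the other parameters fixed, the mean of its largest virtual queue is polylogarithmic in the reciprocal of the smallest required rate. For sensing time $\sigma$, slotted back-off has $\gamma=1-\sqrt{2\sigma}+O(\sigma)$. Splitting, with collision feedback and an announced winning rank, has $\gamma\ge 1-2.7\sigma$ for small $\sigma$.

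## I. Introduction

A link that carries real-time traffic over a fading channel must win the medium before its packets expire and its channel changes. Li and Eryilmaz [1], [2] proposed FCSMA for this purpose. In every slot, link $l$ draws an exponential timer of rate $f(X_l)^{\min\{A_l,C_l\}}$, where $X_l$ is a virtual queue of dropped packets, $A_l$ is the number of arrivals and $C_l$ is the channel rate. The earliest timer takes the slot. Theorem 1 of [1] states that this rule is optimal in fully connected networks if $f(0)\ge1$ and $\log f$ is unbounded and grows slowly enough. The proof lets the timers shrink to zero as the queues grow, so it requires the links to resolve arbitrarily small time differences.

Later work has treated general conflict graphs, with collision-free sensing under fading [3] or with periodic traffic [4], and general deadlines with constant efficiency ratios [5]. Collisions are handled in [6], [7] by keeping a schedule for many slots, which is not an option when the right link changes in every slot. Closest to our problem, Karaca and Landfeldt [8] note that the optimality of FCSMA does not carry over to discrete back-off. They compare the timers with a common threshold driven by idle and collision feedback. Their scheme assumes that the number of links is known, and its overhead is assessed by simulation rather than charged against the supported region.

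A separate literature optimizes a single contention, by splitting [9], [11] or by discrete timers [10], [12]. There the contenders are statistically identical and their distribution is known. In FCSMA the priorities are heterogeneous, depend on private queues, and drift over time. We show that, in the worst case, these features cost nothing. Our contributions are:

- In Section III-A, we show that no policy can guarantee more than a fraction $\gamma$ of the maximal satisfiable region, where $\gamma$ is the Poisson efficiency of the contention mechanism.
- In Section III-B, we show that FCSMA can fail under any positive sensing time. We then propose a calibrated FCSMA policy, which quantizes the timers using public counters.
- In Theorem 1, we prove that this policy supports every fraction below $\gamma$, with an explicit bound on the largest virtual queue. The theorem replaces instantaneous sensing by an arbitrary rank-based mechanism, and i.i.d. slots by Markov ones. It keeps the independence across links assumed in [1].
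- In Section IV, we bound $\gamma$ for three mechanisms. In particular, all traffic covered by Theorem 1 of [1] can be supported with a positive sensing time that depends only on its relative slack.

Several ingredients are borrowed. The Poisson optimization for back-off is of the kind solved in [10], and the $\sqrt{2\sigma}$ loss is classical for slotted CSMA [13]. Thresholds at quantiles of a maximum, and comparison with a Poisson model, are standard for prophet inequalities [14], [15]. Our counters perform stochastic approximation [16] from common feedback, in the spirit of [17]. We treat Markov inputs by conditioning on a delayed state, as in [18].

## II. System Model

There are $N$ mutually interfering links, and slots have length one. In slot $t$, link $l$ receives $A_l[t]\le B$ packets and has channel rate $C_l[t]$, both non-negative integers. Each link observes its own pair. Data not delivered in its arrival slot is dropped. We write $Y_l=\min\{A_l,C_l\}$.

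The process $\xi[t]=(\mathbf A[t],\mathbf C[t])$ is an irreducible aperiodic finite Markov chain with kernel $P$. Under its stationary law $\pi$, the pairs $(A_l,C_l)$ are independent across links. Fix $\tau\ge1$ such that
$$\max_\xi\|P^n(\xi,\cdot)-\pi\|_{TV}\le 2Ne^{-n/\tau}\qquad\text{for all }n\ge0.\tag{1}$$
Such a $\tau$ always exists. If the links evolve independently, the largest of their individual constants will do. The i.i.d. model of [1] has $\tau=1$.

Link $l$ has arrival rate $\lambda_l>0$ and may drop a fraction $\rho_l\in(0,1)$ of its data. Its required delivery rate is therefore $d_l=(1-\rho_l)\lambda_l$. Let $d_{\min}=\min_l d_l$ and $\rho_{\max}=\max_l\rho_l$.

**Definition 1 (Rank-based mechanism).** In each slot, every link chooses a rank $K_l\in\{1,\dots,M+1\}$, where $M+1$ means silence. Let $K\le K^{(2)}$ be the two smallest ranks, with $K^{(2)}=M+1$ if $N=1$. If $K<K^{(2)}$, the link of rank $K$ wins and holds the channel for a fraction $R=r(K,K^{(2)})$ of the slot. Otherwise $R=0$. The function $r$ is rational-valued, lies in $[0,1]$, is not identically zero, is nondecreasing in its second argument, and has $r(k,k)=0$. All links learn $K$ by the end of the slot.

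The basic example is *slotted back-off* with sensing time $\sigma=1/M$. A link of rank $k\le M$ starts at time $(k-1)\sigma$ unless it has sensed the channel busy, and simultaneous starts collide. Here $r(k,j)=1-(k-1)\sigma$ for $j>k$, and carrier sensing alone reveals $K$.

For $1\le k\le i\le M$, put $b_{ki}=r(k,i+1)-r(k,i)\ge0$. Then
$$R=\sum_{k\le i}b_{ki}\,\mathbf 1\{K=k,\ K^{(2)}>i\}.\tag{2}$$
The winner delivers $D_l=\min\{RC_l,A_l\}\ge RY_l$, and all other links have $D_l=0$. A policy *supports* $\mathbf d$ if $\liminf_T \frac1T\sum_{t<T}\mathbb E D_l[t]\ge d_l$ for every $l$.

As in [1], each link keeps a virtual queue, with integer initial value:
$$X_l[t+1]=\big(X_l[t]+A_l[t]-D_l[t]-I_l[t]\big)_+ .$$
We generate $I_l[t]$ by tossing a coin of bias $\rho_l$ for each arriving packet, as in [19], so the link need not know $\lambda_l$. We call a policy *stable* if its Markov chain enters a positive recurrent class with probability one.

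## III. Calibrated FCSMA for Worst-Case Optimality

We first identify the largest fraction of the maximal satisfiable region that a mechanism could guarantee. We then give a policy that approaches it from below.

### A. Maximal Satisfiable Region

Let $\Lambda$ be the set of $\mathbf d\ge0$ such that $d_l\le\mathbb E_\pi[\alpha_l(\xi)Y_l]$ for all $l$, for some functions $\alpha_l\ge0$ with $\sum_l\alpha_l\le1$. This is the closure of the region of [1], written in terms of required rates. It is what a central scheduler with no overhead can support. Clearly
$$\sum_l w_ld_l\le\mathbb E_\pi\max_l w_lY_l\qquad(\mathbf d\in\Lambda,\ \mathbf w\ge0).\tag{3}$$

For $0=s_0\le s_1\le\dots\le s_M$, define
$$\Phi(\mathbf s)=\sum_{k\le i}b_{ki}\,e^{-s_i}(s_k-s_{k-1}),\qquad \gamma=\max_{\mathbf s}\Phi(\mathbf s).$$
By (2), $\Phi(\mathbf s)$ is the mean of $R$ when the numbers of contenders of ranks $k\le M$ are independent Poisson variables with means $s_k-s_{k-1}$. We call $\gamma\in(0,1]$ the *Poisson efficiency*.

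The maximum is attained. Indeed, $\Phi$ extends continuously to infinite coordinates, where the terms with $s_i=\infty$ vanish. Replacing the infinite coordinates by the last finite one does not decrease it.

**Proposition 1.** *For every $\gamma'\in(\gamma,1]$ there is a network with i.i.d. Bernoulli arrivals, $C_l\equiv1$, and requirements $\mathbf d\in\gamma'\Lambda$ that no policy using the mechanism supports. This holds even if the links know the statistics and the entire past of the network, and share randomness.*

*Proof.* Let every link have arrival probability $\lambda=(\log N)/N$. Condition on the past and on all randomness other than the current arrivals. Then link $l$ has a fixed rank $k_l$ that it uses when it has a packet. Since $r$ is nondecreasing in its second argument, silencing the empty links cannot reduce the delivered data.

Let $n_k=\#\{l:k_l\le k\}$ and $s_k=\lambda n_k$. By (2), the expected total delivery is at most
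$$\sum_{k\le i}b_{ki}(s_k-s_{k-1})(1-\lambda)^{n_i-1}\le e^{\lambda}\Phi(\mathbf s)\le e^\lambda\gamma .$$
The symmetric vector with sum $1-1/N\le1-(1-\lambda)^N$ lies in $\Lambda$. Let $\mathbf d$ be $\gamma'$ times this vector. For large $N$ it corresponds to some $\rho_l\in(0,1)$, and $\gamma'(1-1/N)>e^\lambda\gamma$. ∎

*Remark.* No positive guarantee is possible without independence across links, by a dyadic argument familiar from leader election (cf. [20]). Let $N=2^n$. In each slot, draw $j$ uniformly from $\{1,\dots,n\}$ and let the arrivals be conditionally independent Bernoulli$(2^{-j})$. A central scheduler delivers at rate at least $1-1/e$. With $n_k$ as above, the mechanism delivers at most
$$\frac en\sum_{k\le M}\sum_j 2^{-j}n_k\,e^{-2^{-j}n_k}\le \frac{2eM}{n},$$
because $ye^{-y}\le2\int_{y/2}^ye^{-v}\,dv$.

### B. Calibrated FCSMA Algorithm

The policy of [1] cannot be used unchanged.

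**Proposition 2.** *Let $f\ge1$ and $f(x)\to\infty$, and suppose that two timers that both expire before time $\sigma>0$ collide. Take $N=2$, $A_l\equiv C_l\equiv1$ and $\rho_1=\rho_2=\rho$. Then FCSMA is transient for every $\rho\in(0,1)$.*

*Proof.* There is an $x_0$ such that, whenever $X_1,X_2\ge x_0$, a collision has probability at least $1-(1-\rho)/2$. In that set both queues have bounded increments and drift at least $(1-\rho)/2$. By Azuma's inequality, if both start high enough, then with positive probability they stay in the set and tend to infinity. Such a starting point can be reached from every state by a run of collisions with $I_1=I_2=0$. ∎

Our remedy is to let the links agree, through feedback alone, on the scale at which their timers are read. Fix a maximizer $\mathbf s$ of $\Phi$. Discard the leading ranks with $s_k=0$ and renumber, which leaves $\gamma$ unchanged. Then $s_1>0$. Put $p_k=e^{-s_k}$. Let $\langle y\rangle$ denote the least element of $\{\sqrt j:j=0,1,2,\dots\}$ that is at least $y$.

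**Definition 2 (Calibrated FCSMA).** All links hold the same counters $Z_1\ge\dots\ge Z_M$, initially zero. In each slot, link $l$ does the following.

1. It computes $a_l=(1+X_l)^{1/6}$ and $L_l=\max\{a_l+\log(Y_l/B),\ a_l/2\}$, with $\log0=-\infty$.
2. It draws an exponential timer $\omega_l$ of rate $e^{L_l^2}$ and forms the score $G_l=\min\{-\log\omega_l,\ 2a_l^2\}$.
3. It contends with rank $K_l=1+\#\{k:G_l\le\sqrt{Z_k}\}$, sending dummy data if it has none.
4. After learning $K$, it replaces each $Z_k$ by $\langle Z_k+p_k-\mathbf 1\{K>k\}\rangle$ and sorts the counters in decreasing order.

*Remarks.* (1) We have $K_l>k$ exactly when $G_l\le\sqrt{Z_k}$. Counter $k$ therefore steers the probability of $\{K>k\}$ toward its Poisson value $p_k$.

(2) Up to a constant, $L_l$ is the logarithm of the weight $e^{a_l}Y_l$, with a floor that makes the top score large whenever some queue is large. The exponents make the scores drift more slowly than the thresholds $\sqrt{Z_k}$, whose steps are in turn small compared with the timer noise. The rounding keeps the state space locally finite.

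The next two lemmas show that nearly calibrated thresholds collect nearly a fraction $\gamma$ of the largest weight, whatever the distributions of the scores. We write $\wedge$ for the minimum.

**Lemma 1.** *For every $u\in[0,\infty]$,*
$$\Phi_u:=\sum_{k\le i}b_{ki}\,e^{-s_i}(u\wedge s_k-u\wedge s_{k-1})\ge\gamma(1-e^{-u}).$$

*Proof.* For $u=\infty$ this is an equality. Otherwise let $s'_k=(s_k-u)_+$. If $s'_k>s'_{k-1}$ and $i\ge k$, then $s_i=u+s'_i$. Hence $\gamma-\Phi_u=e^{-u}\Phi(\mathbf s')\le e^{-u}\gamma$. ∎

**Lemma 2.** *There is a constant $\kappa_0$, depending only on the mechanism, with the following property. Let $G_1,\dots,G_N$ be independent real random variables, and let $F$ be the distribution function of their maximum $G^*$. Let $\theta_1\ge\dots\ge\theta_M$ and $\eta\ge0$. Let $K_l$ be any random ranks satisfying*
$$G_l>\theta_k+\eta\ \Rightarrow\ K_l\le k,\qquad G_l\le\theta_k-\eta\ \Rightarrow\ K_l>k.\tag{4}$$
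*Set $R^*=R$ if there is a winner and its score is $G^*$, and $R^*=0$ otherwise. Put $\mathcal E_0=\sum_k\sum_\pm|F(\theta_k\pm\eta)-p_k|$. Then every bounded, continuous, nondecreasing $U\ge0$ satisfies*
$$\mathbb E[R^*U(G^*)]\ge(\gamma-\kappa_0\mathcal E_0)\,\mathbb E\,U(G^*).$$

*Proof.* By integrating over the level sets of $U$, it suffices to treat $U=\mathbf 1_{(y,\infty)}$ with $y\ge-\infty$. Put $u=-\log F(y)$, so that $\mathbb E\,U(G^*)=1-e^{-u}$.

The claim is trivial if $\kappa_0\mathcal E_0\ge1$. By taking $\kappa_0$ large, we may thus assume that the numbers $S_k^\pm=-\log F(\theta_k\pm\eta)$ are finite, at least $s_1/2$, and within $O(\mathcal E_0)$ of $s_k$. Put $\theta_0=\infty$ and $S_0^-=0$.

Fix $k\le i$, and let $y_1=\max\{y,\theta_k+\eta\}$ and $y_2=\max\{y,\theta_{k-1}-\eta\}$. Let $E_{ki}$ be the event that one score lies in $(y_1,y_2]$ and all others are at most $\theta_i-\eta$. On this event, (4) gives $K=k$ and $K^{(2)}>i$, and the winner has score $G^*>y$. By (2),
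$$R^*\mathbf 1\{G^*>y\}\ge\sum_{k\le i} b_{ki}\mathbf 1_{E_{ki}}.$$
Let $F_l$ be the distribution function of $G_l$. If $y_1<y_2$, then
$$
\begin{aligned}
\mathbb P(E_{ki})&=F(\theta_i-\eta)\sum_l\frac{F_l(y_2)-F_l(y_1)}{F_l(\theta_i-\eta)}
\ge e^{-S_i^-}\sum_l\Big(\frac{F_l(y_2)}{F_l(y_1)}-1\Big)\\
&\ge e^{-S_i^-}\log\frac{F(y_2)}{F(y_1)}
=e^{-S_i^-}\big(u\wedge S_k^+-u\wedge S_{k-1}^-\big).
\end{aligned}
$$
If $y_1\ge y_2$, the last expression is non-positive, so the bound still holds.

Now compare this bound with the corresponding term of $\Phi_u$. Replacing $S_k^+$ and $S_{k-1}^-$ by $s_k$ and $s_{k-1}$ changes it by $O(\mathcal E_0)$, and not at all if $u\le s_1/2$. Replacing $e^{-S_i^-}$ by $e^{-s_i}$ then changes it by at most $\mathcal E_0(u\wedge s_M)$. The total error is $O(\mathcal E_0(u\wedge1))=O(\mathcal E_0(1-e^{-u}))$. Lemma 1 completes the proof. ∎

We can now state the main result.

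**Theorem 1.** *In the model of Section II, fix any rank-based mechanism and let $\gamma$ be its Poisson efficiency. If $\mathbf d\in(1-\epsilon)\gamma\Lambda$ for some $\epsilon\in(0,1)$, then calibrated FCSMA is stable and supports $\mathbf d$. Moreover,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\max_lX_l[t]\le c_0\,\tau^3\Big(\frac1\epsilon\log\frac{2B}{\epsilon\,d_{\min}}\Big)^{6},$$
*where $c_0$ depends only on the mechanism, $B$ and $\rho_{\max}$. No policy using the mechanism can guarantee a fraction of $\Lambda$ larger than $\gamma$.*

*Proof.* The last statement is Proposition 1. The rest is proved in the Appendix. ∎

*Remarks.* (1) The policy does not depend on $\epsilon$, $\tau$, $N$ or $\pi$. If $d_{\min}\ge N^{-O(1)}$ and the other parameters are fixed, the bound is $O(\log^6N)$. We have not optimized the exponent.

(2) The optimality is a worst-case statement. A particular network may admit more than $\gamma\Lambda$, and the hypothesis can hold only if every $\rho_l>1-\gamma$. We also use one specific weight function, whereas [1] allows a class of them.

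## IV. Performance of Three Mechanisms

Besides slotted back-off, we consider two mechanisms with $M=2^m-1$ that use at most $m$ mini-slots of rational length $\sigma<1/m$.

In *binary countdown*, the links go through the $m$ bits of $K_l-1$, most significant first. A remaining link sends a tone on a zero. On a one it listens, and withdraws if it hears a tone. The tones reveal $K$, and $r(k,j)=1-m\sigma$ for $j>k$.

In *splitting*, as in [9], the links perform a binary search on the ranks. In each mini-slot, the links in the lower half of the current block of ranks signal, and everyone learns whether there were zero, one or several signals. A single signal ends the search. Thus, for $j>k$, $r(k,j)$ is one minus $\sigma$ times the number of halvings needed to separate $k$ from $j$. This is nondecreasing in $j$. We assume that the winner announces its $m$-bit rank in its header, and we neglect the airtime of these bits.

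**Corollary 1.** *The fraction $\gamma$ in Theorem 1 satisfies the following.*

*(a) For slotted back-off, $\gamma=v_1$, where $r_k=1-(k-1)\sigma$, $v_{M+1}=0$ and $v_k=r_k\exp(v_{k+1}/r_k-1)$. Moreover,*
$$1-\sqrt{2\sigma}\le\gamma\le\frac1{1+\sqrt{2\sigma}}.$$

*(b) For binary countdown with $m=\lceil\log_2(1/\sigma)\rceil$, $\gamma\ge1-O(\sigma\log(1/\sigma))$.*

*(c) For splitting with $m=\lceil2\log_2(1/\sigma)\rceil$, $\gamma\ge1-(2+\log2)\sigma-O(\sigma^2\log(1/\sigma))$.*

*Proof.* (a) Here $\Phi(\mathbf s)=\sum_kr_k(s_k-s_{k-1})e^{-s_k}$. Its maximum is $v_1$, where $v_k=\max_{x\ge0}e^{-x}(r_kx+v_{k+1})$. The maximizer is $x=1-v_{k+1}/r_k>0$, which gives the recursion.

For the lower bound, take $s_k=kx$ and add the non-positive terms with $k>M$:
$$\gamma\ge\frac x{e^x-1}-\frac{\sigma x}{(e^x-1)^2}\ge1-\frac x2-\frac\sigma x .$$
Then put $x=\sqrt{2\sigma}$.

For the upper bound, $r_{k+1}\le(1-\sigma)r_k$ gives $v_2\le(1-\sigma)\gamma$, so $\log\gamma\le(1-\sigma)\gamma-1$. With $y=1-\gamma$, this yields
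$$\sigma\gamma\le-\log(1-y)-y\le \frac{y^2}{2\gamma}.$$
Hence $1-\gamma\ge\gamma\sqrt{2\sigma}$.

(b), (c) Take $s_k=-\log(1-k2^{-m})$. Divide the $2^m$ ranks into $n=2^j$ equal blocks, and let $q_j$ be the Poisson probability that $K$ and $K^{(2)}$ lie in the same block. Then
$$1-q_j=\sum_{i=1}^{n-1}\frac{n-i}n\log\frac{n-i+1}{n-i}=\frac1n\log\frac{n^n}{n!}.$$
Since $n!\le e\sqrt n\,(n/e)^n$, we get $q_j\le2^{-j}(1+\frac j2\log2)$. Binary countdown has $\Phi(\mathbf s)=(1-m\sigma)(1-q_m)$. Splitting uses $\sum_{j<m}q_j\le2+\log2$ mini-slots on average and fails with probability $q_m$. Both bounds follow. ∎

Any traffic strictly inside the region of [1] lies in $(1-\epsilon)\Lambda$ for some $\epsilon>0$. By (a), it is supported by carrier sensing alone as soon as $\sigma<\epsilon^2/2$, however many links there are. By (c), a sensing time of order $\epsilon$ suffices with splitting. This is the order of overhead obtained in [9], [11] for identical contenders with a known distribution.

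## V. Conclusions

For fully connected networks with one-slot deadlines and inputs that are independent across links, the best worst-case guarantee of a rank-based mechanism is its Poisson efficiency. Calibrated FCSMA supports every smaller fraction without knowing the statistics, also under Markov inputs, and keeps the virtual queues polylogarithmic in the sense of Theorem 1. Our analysis assumes that all links observe the best rank without error. Noisy feedback, longer deadlines and general conflict graphs are not covered.

## Appendix: Proof of Theorem 1

For $x\in\mathbb R_+^N$, write $a_l(x)=(1+x_l)^{1/6}$ and $a(x)=\max_la_l(x)$. Let
$$g(y)=e^{(1+y)^{1/6}},\qquad h(y)=\int_0^yg,\qquad\Omega(x)=\mathbb E_\pi\max_lg(x_l)Y_l .$$
By (3) and the hypothesis,
$$\sum_lg(x_l)d_l\le(1-\epsilon)\gamma\,\Omega(x),\qquad d_{\min}e^{a(x)}\le\Omega(x)\le Be^{a(x)}.\tag{5}$$

Constants in $O(\cdot)$ depend only on the mechanism, $B$ and $\rho_{\max}$. Choose a small constant $c$ and a large constant $c'$, depending on the same quantities, and set
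$$\delta=c\epsilon,\qquad \ell=\log\frac B{\delta d_{\min}},\qquad H=\lceil4\tau\ell\rceil,\qquad a_0=\frac{c'\sqrt\tau\,\ell}\delta .$$
Until the last step, the implied constants do not depend on $c$ or $c'$. Since $Nd_{\min}\le B$ by (3), both $N$ and $1/\delta$ are at most $e^\ell$. If $a=a(x)\ge a_0$, then
$$1/a\le\delta,\qquad H\le\delta^2a^2,\qquad 4\ell\le\delta a,\qquad \delta\,\Omega(x)\ge Be^{a-\ell}.\tag{6}$$

We may write $-\log\omega_l=L_l^2+\Gamma_l$, where the $\Gamma_l$ are independent standard Gumbel variables. We call $(A_l,C_l,I_l,\Gamma_l)_{l\le N}$ the *input* of a slot. Its *stationary law* is the one in which $\xi\sim\pi$.

Let $\nu(x)=\sum_le^{L_l^2}$, which also depends on $\mathbf Y$. At queue vector $x$ and under the stationary law, the largest uncapped score $\max_l(L_l^2+\Gamma_l)$ has distribution function
$$\tilde F_x(\theta)=\mathbb E_\pi\exp(-\nu(x)e^{-\theta}).$$
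This function is strictly increasing and 1-Lipschitz. Define $\theta_k^*(x)$ by $\tilde F_x(\theta_k^*(x))=p_k$, and put $z_k^*(x)=(\theta_k^*(x))_+^2$. These targets are nonincreasing in $k$. Since $a(x)^2/4\le\log\nu(x)\le a(x)^2+\ell$,
$$a(x)^2/4-O(1)\le\theta_k^*(x)\le a(x)^2+\ell+O(1).\tag{7}$$

Let $\varphi(u)=\sqrt{u^2+(H/\delta)^2}$, so that $|\varphi'|\le1$ and $0\le\varphi''\le\delta/H$. With $\kappa=\max\{2\kappa_0,2/p_M\}$, our Lyapunov function is
$$V(x,z)=\sum_lh(x_l)+\kappa\,\Omega(x)\Psi(x,z),\qquad\Psi(x,z)=\sum_k\varphi\big(z_k-z_k^*(x)\big).$$

**Step 1: The counters are bounded by the queues.** If $\langle y\rangle>0$, then $0\le\langle y\rangle-y\le1/\langle y\rangle$. In one slot, each queue moves by at most $B$ and each sorted counter by at most $2$.

Put $\bar p=1-p_1>0$ and $\bar z(x)=4(m_0+\max_lx_l)^{2/3}$. Choose the constant $m_0\ge1$ so large that $\bar z\ge1+2/\bar p$ and that $\bar z$ moves by at most $\bar p/2$ per slot. Every score is at most $2a(x)^2\le\sqrt{\bar z(x)}$. So if $Z_k\ge\bar z(x)$, then $K>k$ and this counter falls by at least $\bar p/2$. Otherwise its new value is at most $\bar z(x)+2$. By induction, for all inputs,
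$$Z_1[t]\le\bar z(X[t])+3=O\big(a(X[t])^4\big).\tag{8}$$

**Step 2: Slow variation.** Fix $x$ with $a=a(x)\ge a_0$. Call link $l$ *long* if $a_l(x)\ge a/5$, and *short* otherwise. Let $x',x''$ be within $B(H+1)=O(a^2)$ of $x$ in the maximum norm, and put $\varrho=1+\|x'-x''\|_\infty$. We compare the two states under the same input.

A short link has $a_l\le a/4$ in both states, so its score is at most $a^2/8$. A long link has queue at least $B$ in both states, and its $a_l$ differs between them by $O(\varrho a^{-5})$. Hence its $L_l^2$ and its score differ by $O(\varrho a^{-4})$. We claim that
$$\frac{\Omega(x')}{\Omega(x'')}=1+O(\varrho a^{-5}),\qquad |z_k^*(x')-z_k^*(x'')|=O(\varrho a^{-2}).\tag{9}$$

For the first estimate, the weights of long links change by a factor $1+O(\varrho a^{-5})$. Short links contribute at most $Be^{a/4}=O(a^{-5})\Omega(x'')$, by (5) and (6).

For the second, long links contribute at least $e^{a^2/5}$ to $\nu$, and short links at most $Ne^{a^2/16}$. Thus $\log\nu$ changes by $O(\varrho a^{-4})$, uniformly in $\mathbf Y$, and so does $\theta_k^*$. Now use (7).

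**Step 3: Comparison with frozen scores.** Fix $t\ge H$ and condition on the history up to and including $\xi[t-H]$. Put $x=X[t-H]$ and $z=Z[t-H]$, and suppose that $a=a(x)\ge a_0$. Write $\Omega=\Omega(x)$ and $g_l=g(x_l)$. Let $(X,Z)$ and $(X^+,Z^+)$ be the states at times $t$ and $t+1$. Then $\|X-x\|_\infty\le BH$ and $\|Z-z\|_\infty\le2H$.

In Steps 3–5 we assume that the input of slot $t$ has exactly the stationary law, but we allow it to depend arbitrarily on $(X,Z)$. Step 6 removes this assumption. Define
$$\theta_k=\sqrt{z_k},\qquad \Delta_k=\tilde F_x(\theta_k)-p_k,\qquad \mathcal E=\sum_k|\Delta_k| .$$

Let $\hat L_l$ and $\hat G_l$ be computed from this input and the frozen queue vector $x$. The $\hat G_l$ are independent. Let $F$ be the distribution function of their maximum $\hat G^*$. Let $\mathcal G$ be the event $\max_l|\Gamma_l|\le\delta a$. By (6),
$$\mathbb P(\mathcal G^c)\le2Ne^{-\delta a}\le2e^{-3\ell}\le\delta,\qquad Be^a\,\mathbb P(\mathcal G^c)\le\delta\Omega.\tag{10}$$

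On $\mathcal G$, a link maximizing $\hat L_l^2+\Gamma_l$ satisfies $a_l(x)^2\ge\hat L_l^2\ge a^2/4-2\delta a\ge\Gamma_l$, so its score is not capped. Consequently, on $\mathcal G$,
$$\hat G^*=\max_l(\hat L_l^2+\Gamma_l)\ge a^2/4-\delta a .\tag{11}$$
It follows that $\sup_\theta|F(\theta)-\tilde F_x(\theta)|\le\delta$.

Suppose that $\theta_k\ge a^2/6$. Then $|\sqrt{Z_k}-\theta_k|\le12H/a^2\le12\delta^2$. By Step 2, the actual and frozen scores of a long link differ by at most $\delta^2$, and both scores of a short link are at most $a^2/8$. So (4) holds at this $k$ for the frozen scores and the *actual* ranks, with $\eta=\delta$. In particular,
$$F(\theta_k-\delta)\le\mathbb P(K>k)\le F(\theta_k+\delta).$$

Suppose instead that $\theta_k<a^2/6$. Then $\sqrt{Z_k}<a^2/5$, while on $\mathcal G$ the largest actual and frozen scores both exceed $a^2/5$. So $\mathbb P(K>k)$ and $\tilde F_x(\theta_k)$ are both at most $\delta$.

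In either case,
$$\mathbb P(K>k)=p_k+\Delta_k+O(\delta).\tag{12}$$

**Step 4: Drift of the queues.** We first show that
$$\mathbb E\sum_lg_lD_l\ge\big(\gamma-\kappa\mathcal E-O(\delta)\big)\Omega.\tag{13}$$
If $\theta_M<a^2/6$, then $\mathcal E\ge p_M-\delta\ge p_M/2$, and (13) is trivial. Otherwise Lemma 2 applies to the frozen scores, with $\mathcal E_0\le2\mathcal E+O(\delta)$. We use the function
$$U(\theta)=B\exp\big(a\wedge\sqrt{\theta_+}\big)\le Be^a .$$

Let $J$ be a link with $\hat G_J=\hat G^*$. On $\mathcal G$, (11) shows that both $\hat L_J^2$ and $\max_l\hat L_l^2$ are within $\delta a$ of $\hat G^*\ge a^2/9$. Hence $\hat L_J$ and $\max_l\hat L_l$, which are at most $a$, are within $3\delta$ of $a\wedge\sqrt{\hat G^*}$. Also $Be^{\hat L_l}=\max\{g_lY_l,\ Be^{a_l(x)/2}\}$. Therefore, on $\mathcal G$,
$$U(\hat G^*)\ge e^{-3\delta}\max_lg_lY_l,\qquad g_JY_J\ge e^{-3\delta}U(\hat G^*)-Be^{a/2}.$$
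Using (6) and (10), we obtain
$$\mathbb E\,U(\hat G^*)\ge(1-4\delta)\Omega,\qquad \mathbb E\sum_lg_lD_l\ge e^{-3\delta}\,\mathbb E[R^*U(\hat G^*)]-2\delta\Omega .$$
Lemma 2 now gives (13).

Put $w_l=A_l-I_l-D_l$, so that $|w_l|\le A_l\le B$. A long queue is not reflected at zero. The mean-value theorem and Step 2 thus give
$$h(X_l^+)-h(X_l)\le g_lw_l+O(\delta)g_lA_l .$$
For a short queue, the same difference is at most $g_lw_l+2Be^{a/4}$.

We have $\mathbb E(A_l-I_l)=d_l$. By (5), $\sum_lg_l\lambda_l\le\Omega/(1-\rho_{\max})$, and by (6), $NBe^{a/4}\le\delta\Omega$. Combining these facts with (5) and (13),
$$\mathbb E\sum_l\big(h(X_l^+)-h(X_l)\big)\le\big(-\epsilon\gamma+\kappa\mathcal E+O(\delta)\big)\Omega.\tag{14}$$

**Step 5: Drift of the counters.** Let $\chi_k=p_k-\mathbf 1\{K>k\}$. We bound $\Psi(X^+,Z^+)$ by undoing three operations.

- Replacing $z^*(X^+)$ by $z^*(X)$ costs $O(a^{-2})$, by (9).
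- Sorting does not increase $\Psi$, because $\varphi$ is convex and the targets are sorted.
- Rounding counter $k$ costs at most $1/z_k^*(X)=O(a^{-4})$. Indeed, if the rounded value is at most the target, rounding moves it toward the target. Otherwise rounding moves it by at most $1/z_k^*(X)$.

Put $u_k=z_k-z_k^*(x)$. By (9), $Z_k-z_k^*(X)=u_k+O(H)$. Since $\varphi''\le\delta/H$, Taylor's theorem gives, pathwise,
$$\Psi(X^+,Z^+)-\Psi(X,Z)\le\sum_k\varphi'(u_k)\chi_k+O(\delta).$$
By (12), $\mathbb E\chi_k=-\Delta_k+O(\delta)$. The numbers $\Delta_k$ and $u_k$ have the same sign, and (7) gives
$$|\Delta_k|\le|\theta_k-\theta_k^*(x)|\le5|u_k|/a^2 .$$
Moreover, $1-|\varphi'(u)|\le H/(\delta\varphi(u))$. Hence, by (6),
$$|\Delta_k|-\varphi'(u_k)\Delta_k\le\frac{5H}{\delta a^2}\le5\delta .$$
Therefore $\mathbb E[\Psi(X^+,Z^+)-\Psi(X,Z)]\le-\mathcal E+O(\delta)$.

Pathwise, the increment of $\Psi$ is $O(1)$, and $\Psi(X^+,Z^+)=O(a^4)$ by (6)–(8). By (9), $\Omega(X)=(1+O(\delta))\Omega$ and $|\Omega(X^+)-\Omega(X)|=O(a^{-5})\Omega$. It follows that
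$$\mathbb E\big[\Omega(X^+)\Psi(X^+,Z^+)-\Omega(X)\Psi(X,Z)\big]\le\big(-\mathcal E+O(\delta)\big)\Omega.\tag{15}$$

**Step 6: Conclusion.** Adding $\kappa$ times (15) to (14) cancels $\mathcal E$. The expected increment of $V$ is thus at most $(-\epsilon\gamma+O(\delta))\Omega$.

We now return to the true input. By (1), its conditional law is within $2Ne^{-4\ell}$ of the stationary law in total variation. On an enlarged probability space, it therefore coincides with a stationary input except with that probability. The increment of $V$ is a function of $(X,Z)$ and the input, and the pathwise bounds above show that its absolute value is $O(Ne^a)$. So the replacement costs
$$O(N^2e^{a-4\ell})=O(\delta)\Omega,$$
by (6). For $c$ small enough, the true conditional drift is at most $-\epsilon\gamma\Omega/2$ whenever $a(x)\ge a_0$.

If $a(x)<a_0$, then $a(X^+)\le a_0+1$. By (5), (7) and (8), $0\le V(X^+,Z^+)\le e^{2a_0}$ for $c'$ large. Write $V[t]=V(X[t],Z[t])$. Combining the two cases with (5), for all $t\ge H$,
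$$\mathbb E\big[V[t+1]-V[t]\big]\le-\tfrac12\epsilon\gamma\,d_{\min}\,\mathbb E\,e^{a(X[t-H])}+2e^{2a_0}.\tag{16}$$
Summing over $t$ and using $V\ge0$,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,e^{a(X[t])}\le\frac{4e^{2a_0}}{\epsilon\gamma\,d_{\min}}\le e^{3a_0}.\tag{17}$$

*Queue bound.* The function $y^6e^{-y}$ decreases for $y\ge6$, so
$$\max_lx_l\le a(x)^6\le(3a_0)^6\big(1+e^{a(x)-3a_0}\big).$$
By (17), the time average of $\mathbb E\max_lX_l$ is at most $2(3a_0)^6$. This is the stated bound.

*Stability.* The process $(\xi[t],X[t],Z[t])$ is a time-homogeneous Markov chain. The queues lie in a lattice because $r$ is rational-valued. By (8), only finitely many reachable states have $a(x)\le y$, for any $y$. By (17), these states have limiting average probability at least $1-e^{3a_0-y}$. Transient and null recurrent states have limiting average probability zero. Letting $y\to\infty$ shows that the chain enters a positive recurrent class with probability one.

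*Delivery rates.* By (16), $\mathbb EV[T]$ grows at most linearly in $T$. Since $h$ is convex and superlinear, $\mathbb EX_l[T]/T\to0$. Finally,
$$\sum_{t<T}\big(A_l[t]-I_l[t]-D_l[t]\big)\le X_l[T].$$
Taking expectations and dividing by $T$ shows that the policy supports $\mathbf d$. ∎
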